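\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}

\title{Private warnings and voluntary vaccination:\\
sharp containment thresholds for SIR dynamics on a Configuration Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Markovian SIR epidemic started by one random node of a configuration model
whose degrees have finite variance. Each node chooses a bounded vaccination rate to
minimize its own discounted cost. It learns about the health of others only from a
planner, who sees the whole epidemic and commits to a rule for sending messages, but can
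neither pay nor compel. For exact Nash equilibria of the $n$-player game, we determine when
the outbreak can be contained, that is, kept of bounded size as $n\to\infty$ with
probability as close to one as desired.

Let $R_0>1$. Apart from the case of indifference, containment is possible if and only if a
node whose only risk is one infectious neighbor wants the vaccine. This condition involves
neither the degree distribution nor the speed of vaccination. When it holds, private alarms
whose range widens at a secret random time contain the outbreak in every equilibrium.
Silence never does. Full disclosure leads, for all but countably many costs, to ring
vaccination with an explicit radius and reproduction number. It contains the outbreak only
if the cost of the vaccine is superexponentially small in the mean excess degree.

\medskip
\noindent\textbf{Keywords} SIR-V $\cdot$ configuration model $\cdot$ vaccination games
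$\cdot$ information design
\end{abstract}

\section{Introduction}

The SIR epidemic on a sparse random graph with given degrees is well understood when the
individuals do not react to it \cite{volz,ddmt,jlw}. Much less is known when each of them
decides, while the disease is spreading, whether to be vaccinated. Ferreyra, Jonckheere and
Pinasco \cite{fjp} posed this problem on the configuration model, extending the
homogeneous game of \cite{dgg}. They obtained a fluid limit and studied the threshold form
of the best response of one individual to it. A related game between degree classes
appears in \cite{luouyang}, and a one-shot game on a fixed graph in \cite{acy}. The
individuals in \cite{fjp} do not see the health of their contacts, and the alternative
considered there is a planner who dictates the vaccination rate.

The basic question about such games is whether selfish decisions can stop an epidemic.
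Under homogeneous mixing the classical answer is negative, since the demand for the vaccine
disappears together with the risk \cite{gp,be}. On a sparse network a rare disease can
still be a serious risk for the few people close to it, provided that they know it is
close. Perisic and Bauch \cite{pb} found in simulations that individuals who react to
infected neighbors can stop an outbreak if neighborhoods are small, and fail if they are
large. Loh \cite{loh} proposed to tell everybody their network distance to each new case,
and argued heuristically that self-interest would then reduce transmission. This raises two
questions. How much does full disclosure achieve? And what is the most that can be achieved
by \emph{any} way of informing the population?

The second question belongs to the theory of Bayesian persuasion \cite{kg,ely}. Its
applications to epidemics include one-shot announcements about the severity of a disease,
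to a homogeneous population \cite{dvgw} or to the players of a public goods game on a
network \cite{pk}, and signals about one's own health in a stationary SIS model with myopic
agents \cite{hsm}. In our problem the hidden state is a stochastic epidemic moving through
a graph. The players look ahead, their actions change the state, and the time at which a
message arrives is itself informative.

\subsection{Organization of the paper and main contributions}

In Section 2 we define the game. The contagion and recovery rates are $r$ and $\gamma$, the
maximal vaccination rate is $\nu$, costs are discounted at rate $\delta>0$, and $c$ is the
cost of the vaccine relative to that of the disease. The degrees have finite variance and
mean excess degree $\mu$. Unlike \cite{fjp}, we start from a single infected node, replace
the finite horizon by discounting, and work with the game between the $n$ actual nodes.

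In Section 3 we state the answers to both questions. Suppose that
$R_0=r\mu/(r+\gamma)>1$. Theorem \ref{main}, our main result, says that the outbreak can be
contained by messages alone if
\[
c<c_1:=\frac{r}{r+\gamma+\delta},
\]
however large $R_0$ and however small $\nu$ may be. If $c>c_1$, no messages change the
limiting law of its size. Theorem \ref{full} treats silence and full disclosure. In the
latter case, outside a countable set of costs, every equilibrium begins as ring vaccination
with an explicit radius $j=j(c)$, and the reproduction number becomes
$r\mu/(r+\gamma+\nu j)$.

In Section 4 we analyze best responses and construct the alarms. At first only the
neighbors of infectious nodes are warned. At a secret time with a small hazard rate, the
planner starts to warn a wide ring. Most nodes of that ring would refuse the vaccine if
they knew the state of the epidemic. However, an alarm received at any time remains much
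more likely to come from a scenario in which the ring has not been widened. Pooling safe
states with dangerous ones is the basic device of \cite{kg}, and mixing in self-serving
recommendations slowly enough to stay credible is familiar from incentivized exploration
\cite{kmp,ch}. The point here is a bound on the likelihood ratio that is uniform over the
whole duration of the scheme. It allows the ring to be widened with probability close to
one.

In Section 5 we compare the thresholds in an example. We also show that, when all degrees
are large and bounded, no messages can remove rare macroscopic outbreaks. Section 6 lists
what is left open, and Section 7 contains the remaining proofs.

\section{Model Setting and notation}

\paragraph{The graph}
For each $n$ we fix the degrees of $n$ nodes, and we let $G=G_n$ be the multigraph obtained
by pairing their half-edges uniformly. We assume throughout that the empirical degree
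distribution converges to a law $p=(p_k)$ and that its second moment converges to
$\sum_kk^2p_k<\infty$. We put
\[
m=\sum_kkp_k>0,\qquad \mu=\frac1m\sum_kk(k-1)p_k .
\]
The \emph{seed} $o$ is a uniformly chosen node, and the \emph{depth} of a node is its
distance from $o$. Paths are self-avoiding, and $B_h(v)$ is the subgraph induced by the
nodes within distance $h$ of $v$.

Let $\TT$ be the Galton--Watson tree in which the root has $k$ children with probability
$p_k$ and any other node has $k-1$ children with probability $kp_k/m$. We use the standard
fact that, for each fixed $h$, the rooted graph $B_h(o)$ converges in law to the first $h$
generations of $\TT$ \cite[Theorem 4.1]{vdh}.

\paragraph{Epidemic and vaccination}
At time $0$ the seed is infectious and all other nodes are susceptible. We take independent
exponential variables: a delay $\tau_e$ of rate $r$ for each directed edge, and for each
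node an infectious period $\rho_v$ of rate $\gamma$ and a variable $E_v$ of rate $1$. A
node $u$ infected at time $t$ recovers at time $t+\rho_u$. For each edge $e=(u,w)$ with
$\tau_e<\rho_u$, it infects $w$ at time $t+\tau_e$ if $w$ is then susceptible.

A susceptible node $v$ chooses a rate $\pi_v(t)\in[0,\nu]$. It is vaccinated, and immune
from then on, when $U_v(t)=\int_0^t\pi_v(s)\,ds$ reaches $E_v$. We write $\sigma_v$ for the
time at which $v$ stops being susceptible, and we set $\pi_v=0$ afterwards. The number of
nodes ever infected is $Z_n$.

\paragraph{Costs}
Node $v$ minimizes
\[
\EE\big[e^{-\delta\sigma_v}\big(\one_{\{v\text{ is infected}\}}
+c\,\one_{\{v\text{ is vaccinated}\}}\big)\big].
\]
The parameters $r,\gamma,\nu,\delta>0$ and $c\in(0,1)$ do not depend on $n$. A cost $c_I$
per unit time of illness and a cost $c_V$ per vaccination, as in \cite{fjp}, correspond to
$c=c_V(\gamma+\delta)/c_I$.

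\paragraph{Warning systems}
The history $\F_t$ consists of $G$, $o$, an independent random element $\Xi$ drawn by the
planner, and all transitions up to time $t$, including the edges that carried the
infections. A \emph{warning system} assigns to each node a signal process, which is a
measurable and non-anticipating function of this history. Node $v$ observes only the time,
its own signals and its own state. We denote its information by $\G^v_t$. The degree
sequence, the parameters and the warning system are common knowledge. Nobody observes the
rate chosen by another node.

A \emph{strategy} of $v$ is a progressively measurable function of its observations with
values in $[0,\nu]$. Given the strategies, the process is constructed one transition at a
time. An \emph{equilibrium} is an exact Nash equilibrium, not necessarily symmetric or
Markovian. A system is \emph{silent} if it sends no signals. It gives \emph{full
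disclosure} if every signal includes $G$ and the states of all nodes up to the present.
Statements about rates are understood to hold almost surely at almost every time.

\paragraph{Threats}
A \emph{threat} to a susceptible node $v$ is a path $w_0,\dots,w_\ell=v$ in which $w_0$ is
infectious and the other nodes are susceptible. We let $\ell_v(t)\le\infty$ be the length
of the shortest threat at time $t$, and call $v$ \emph{exposed} if $\ell_v(t)=1$.

Set $K=2(1+\mu)$. In the statements that assume degrees at most $\Delta$, we increase $K$
so that $K\ge\Delta$. A susceptible node $v$ is \emph{$h$-simple} at time $t$ if
$B_{2h}(v)$ is a tree with at most $K^{3h}$ nodes and contains at most one threat to $v$.
The seed is \emph{$h$-good} if $B_{3h}(o)$ is a tree with at most $K^{3h}$ nodes. Let
$\zeta_h$ be the time of the first infection at depth $3h$. If the seed is $h$-good, the
nodes infected before $\zeta_h$ form a subtree of $B_{3h}(o)$ containing $o$. Therefore
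\begin{equation}\label{goodsimple}
\begin{minipage}{0.85\textwidth}
if $o$ is $h$-good and $t<\zeta_h$, every susceptible $v$ of depth at most $h$ is
$h$-simple, and a threat to $v$ inside $B_{2h}(v)$ is a segment of the line from $o$ to
$v$.
\end{minipage}
\end{equation}
Finally, we put
\[
P_n(G,t)=\max_v\ \PP\big(\text{some path from $o$ to $v$ has total delay at most }t
\ \big|\ G\big).
\]
Whatever the strategies, this bounds the probability, given $G$, that any particular node
is infected by time $t$.

\section{Results}

For $j\ge0$, the \emph{ring epidemic of radius $j$} is the process on $\TT$, started at the
root, in which $\pi_v(t)=\nu\one_{\{\ell_v(t)\le j\}}$. For $j=0$ there is no vaccination.
Let $Z^{(j)}\le\infty$ be its final size. We write $Z_n\Rightarrow Z^{(j)}$ if
$\PP(Z_n=N)\to\PP(Z^{(j)}=N)$ for every finite $N$. Define
\begin{equation}\label{cj}
R_j=\frac{r\mu}{r+\gamma+\nu j},\qquad
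\frac1{c_j}=1+\sum_{i=0}^{j-1}\frac{\gamma+\delta+\nu i}{r}
\prod_{q=1}^{i}\frac{r+\gamma+\delta+\nu q}{r}.
\end{equation}
Thus $c_0=1$, $c_1=r/(r+\gamma+\delta)$, and $c_j$ decreases strictly to $0$.

\subsection{General warning systems}

\begin{theorem}\label{main}
Consider the game of Section 2.
\begin{enumerate}
\item[(i)] Let $c<c_1$. There are $C,\theta>0$, depending only on $r,\gamma,\nu,\delta,c$
and $p$, with the following property. For every $N\ge1$ there is a sequence of warning
systems which have equilibria for all large $n$ and satisfy
\[
\limsup_{n\to\infty}\ \sup_{\text{\rm equilibria}}\PP(Z_n>N)\le CN^{-\theta}.
\]
\item[(ii)] Let $c>c_1$. For every sequence of warning systems and equilibria,
$Z_n\Rightarrow Z^{(0)}$.
\end{enumerate}
\end{theorem}

The systems in (i) make the graph public. The planner conceals only the course of the
epidemic and one random time.

\subsection{Silence and full disclosure}

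\begin{theorem}\label{full}
For each $j\ge0$, the size $Z^{(j)}$ is almost surely finite if and only if $R_j\le1$.
Moreover, in the game of Section 2:
\begin{enumerate}
\item[(i)] Under silence, $Z_n\Rightarrow Z^{(0)}$ for every sequence of equilibria.
\item[(ii)] Under full disclosure equilibria exist. If $c_{j+1}<c<c_j$, then
$Z_n\Rightarrow Z^{(j)}$ for every sequence of equilibria.
\item[(iii)] Suppose in (ii) that $R_j>1$ and that the degrees are uniformly bounded. Then
there is $\varepsilon_0>0$ such that
$\PP(Z_n>\varepsilon_0n)\to\PP(Z^{(j)}=\infty)>0$ for every sequence of equilibria.
\end{enumerate}
\end{theorem}

We say that a class of warning systems \emph{can contain} the outbreak if, for each
$\eta>0$, there are $N$ and a sequence of systems in the class, with equilibria, such that
$\limsup_n\PP(Z_n>N)\le\eta$. The two theorems give the following comparison.

\begin{corollary}\label{cor}
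Let $R_0>1$ and $k=\lceil(r\mu-r-\gamma)/\nu\rceil$. Silence cannot contain the outbreak.
For $c\notin\{c_1,c_2,\dots\}$, full disclosure can contain it if and only if $c<c_k$. For
$c\ne c_1$, general warning systems can contain it if and only if $c<c_1$.
\end{corollary}

\section{Optimal Control Problems}

\subsection{The problem of one individual}

Fix a warning system, a node $v$ and the strategies of the other nodes. On the event that
$v$ is susceptible at time $t$, let $\overline W_v(t)$ be its expected future cost,
discounted to time $t$, given $\F_t$. Put $W_v(t)=\EE[\overline W_v(t)\mid\G^v_t]$. Let
$q_v(t)$ be the value that $\overline W_v(t)$ would take if $v$ used the rate $0$ from time
$t$ on.

Let $\PP^v$ be the law of the process when $v$ always uses the rate $0$. Since rates are
not observed, the actual process follows this one until $U_v$ reaches $E_v$. So on the
event $\{\sigma_v>t\}$, the actual law of the history up to $t$ has density $e^{-U_v(t)}$
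with respect to $\PP^v$. This density is positive and known to $v$. Hence, \emph{while $v$
is susceptible, neither the null sets nor the beliefs of $v$ depend on its own past rates}.

\begin{lemma}\label{br}
Node $v$ has a best response. Under any best response, $\pi_v(t)=\nu$ when $W_v(t)>c$ and
$\pi_v(t)=0$ when $W_v(t)<c$. Also, $W_v(t)$ is at most the conditional cost, given
$\G_t^v$, of any other continuation. In particular $W_v(t)\le\EE[q_v(t)\mid\G^v_t]$.
\end{lemma}

\begin{proof}
We drop the subscript $v$. The cost of $\pi$ is
\[
\EE^v\Big[e^{-\delta\sigma-U(\sigma)}+c\int_0^\sigma e^{-\delta t-U(t)}\pi(t)\,dt\Big].
\]
This is a continuous affine function of $y=\pi e^{-U}$ in
$L^2(\PP^v\otimes e^{-\delta t}dt)$, because $e^{-U(t)}=1-\int_0^ty$. The adapted processes
with $0\le y(t)\le\nu(1-\int_0^ty)$ form a closed, bounded and convex set. It is weakly
compact, so the minimum is attained.

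The derivative of the cost at $\pi$ in the direction $\pi'-\pi$ is, by Fubini's theorem,
\[
\EE^v\int_0^\sigma\big(\pi'(t)-\pi(t)\big)\,e^{-\delta t-U(t)}\big(c-W(t)\big)\,dt,
\]
where we take a progressively measurable version of $W$. At a minimum this is nonnegative
for every $\pi'$. Taking $\pi'=\nu$ on $\{W>c\}$, $\pi'=0$ on $\{W<c\}$ and $\pi'=\pi$
elsewhere gives the second assertion. If the last one failed on an event of $\G^v_t$ of
positive probability, changing the continuation on that event would lower the cost.
\end{proof}

Define
\begin{equation}\label{J}
J_0=1,\qquad J_\ell=\frac{rJ_{\ell-1}+\nu c}{r+\gamma+\delta+\nu\ell}.
\end{equation}
Then
$(r+\gamma+\delta+\nu\ell)(J_\ell-c)=r(J_{\ell-1}-c)-c(\gamma+\delta+\nu(\ell-1))$.
Solving this recursion shows that $J_\ell-c$ has the sign of $c_\ell-c$. In particular, if
$c<c_j$ then $J_0>J_1>\dots>J_j>c$.

\begin{lemma}\label{lower}
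Let $c<c_j$. On any graph and for any strategies, $\overline W_v(t)\ge J_{\ell_v(t)}$
whenever $\ell_v(t)\le j$.
\end{lemma}

\begin{proof}
Let $f(\ell)=J_\ell$ for $\ell\le j$ and $f(\ell)=0$ otherwise. Consider the process equal
to $e^{-\delta s}f(\ell_v(s))$ for $s<\sigma_v$, and to the realized discounted cost of $v$
for $s\ge\sigma_v$. Its drift is nonnegative when $\ell_v(s)>j$.

If $\ell_v(s)=\ell\le j$, fix a shortest threat $w_0,\dots,w_\ell$. Infections never
increase $\ell_v$, and $w_0$ infects $w_1$ at rate $r$. The threat is destroyed by the
recovery of $w_0$ or the vaccination of one of $w_1,\dots,w_{\ell-1}$, at total rate at
most $\gamma+\nu(\ell-1)$. The vaccination of $v$ replaces $J_\ell$ by $c<J_\ell$. No other
transition changes $\ell_v$. So the drift, multiplied by $e^{\delta s}$, is at least
\[
r(J_{\ell-1}-J_\ell)-\big(\gamma+\delta+\nu(\ell-1)\big)J_\ell+\nu(c-J_\ell)=0 .
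\]
The process is thus a bounded submartingale, and its limit is the realized cost.
\end{proof}

\begin{lemma}\label{upper}
Let $\eta>0$. If $h$ is large enough, independently of $n$ and $G$, the following holds
whenever $v$ is $h$-simple at time $t$.
\begin{enumerate}
\item[(a)] For any strategies, $q_v(t)\le c_1+\eta$. If $\ell_v(t)>h$, then
$q_v(t)\le\eta$.
\item[(b)] Let $c_{j+1}<c<c_j$. In every equilibrium under full disclosure,
$\pi_v(t)=\nu\one_{\{\ell_v(t)\le j\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta$ be the first time at which a chain of $h$ successive infections, all inside
$B_{2h}(v)$ and all later than $t$, is completed. The ball contains at most $K^{6h}$ paths,
so $\PP(\zeta\le t+T\mid\F_t)\le K^{6h}(rT)^h/h!$. Choosing first $T$ and then $h$ large,
we get $\EE[e^{-\delta(\zeta-t)}\mid\F_t]\le\eta$.

An infection later than $t$ can be traced back to a node that was infectious at time $t$,
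through nodes that were then susceptible. If $\ell_v(t)>h$, it follows that $v$ is not
infected before $\zeta$, and so $q_v(t)\le\eta$.

Otherwise let $w_0,\dots,w_\ell=v$, with $\ell\le h$, be the threat inside the ball. We
claim that before $\zeta$ each $w_i$ with $i\ge1$ can be infected only by $w_{i-1}$.
Consider the first exception $w_i$ and trace it back to time $t$. This chain, followed by
$w_{i+1},\dots,w_\ell$, was a second threat to $v$. So it does not lie inside the ball.
Then it has more than $h$ steps, and its last $h$ steps lie inside the ball. This proves
the claim. The discounted probability of a transmission along the edge $(w_{\ell-1},v)$ is
at most $r/(r+\gamma+\delta)=c_1$, which gives (a).

For (b), Lemmas \ref{br} and \ref{lower} show that every node $w$, simple or not, uses the
rate $\nu$ when $\ell_w\le j$. This remains true up to time $\sigma_v$ if $v$ deviates,
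since the null sets do not change. It remains to show that $W_v(t)<c$ when $\ell_v(t)>j$.
Put
\[
J'=\frac{rJ_j}{r+\gamma+\delta+\nu j}.
\]
Since $J_{j+1}<c$ is a weighted mean of $J'$ and $c$, we have $J'<c$. We may assume
$\eta<c-J'$, so that the case $\ell_v(t)>h$ follows from (a).

If $j<\ell_v(t)\le h$, let $\lambda(s)$ be the length of the part of $w_0,\dots,w_\ell$
that is a threat at time $s\ge t$, with $\lambda(s)=\infty$ if there is none. Let $v$ use
the rate $\nu\one_{\{\lambda(s)\le j\}}$. Put $f(\lambda)=J_\lambda$ for $\lambda\le j$,
$f(\lambda)=J'$ for $j<\lambda<\infty$, and $f(\infty)=0$. Form the process of the previous
proof with $\lambda$ in place of $\ell_v$, and set it to $0$ from time $\zeta$ on if
$\zeta\le\sigma_v$. Before $\zeta$, the threat shortens by one step at rate $r$ and is
destroyed at rate at least $\gamma+\nu\min(\lambda-1,j)$. By \eqref{J} and the definition
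of $J'$, the drift is nonpositive. Costs incurred from time $\zeta$ on contribute at most
$\eta$. Hence this continuation costs at most $J'+\eta<c$, and Lemma \ref{br} applies.
\end{proof}

We also need the following instance of a classical argument \cite{fink}.

\begin{lemma}\label{markov}
On every finite graph there are strategies, depending only on the current states of the
nodes, that form an equilibrium under full disclosure from every initial configuration.
\end{lemma}

\begin{proof}
No configuration can be visited twice, so we use backward induction. Suppose that the costs
are known at all successors of a configuration $x$, and let the nodes use constant rates at
$x$. The cost of $v$ at $x$ is a ratio of affine functions of these rates, with positive
denominator. It is therefore continuous, and monotone in $\pi_v$. Kakutani's theorem gives
rates that are mutual best responses. The resulting costs satisfy the Bellman equation of
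each node at each configuration, so no history-dependent deviation is profitable.
\end{proof}

\subsection{The problem of the planner}\label{alarms}

Let $c<c_1$, so that $J_1>c$. Choose an integer $D\ge2$ with $r/(r+\nu D)\le(2K)^{-2}$, and
put
\[
\varepsilon=\frac{(2K)^{-4}}{8er},\qquad
C_*=2D\Big(1+\frac{2r}{\nu}\Big)^{D+1}\Big(1+\frac1{r\varepsilon}\Big)^{D},\qquad
\kappa=\min\Big\{\frac\nu2,\ \frac{J_1/c-1}{2C_*}\Big\}.
\]
The system has one more parameter, a multiple $L\ge8D$ of $4$, on which these constants do
not depend. Set
\[
t_0=\varepsilon L,\qquad t_1=\frac{2L}{r}\log(4K).
\]
Choose $T$ with $e^{-\delta T}\le c/2$. Choose $h\ge L$ so large that Lemma \ref{upper}(a)
holds with $\eta=c/2$ and that $K^{3h}(rt_1)^h/h!\le2^{-L}$.

A seed is \emph{admissible} if it is $h$-good and $|B_L(o)|\le K^L$. The graph is
\emph{admissible} if at least half of its nodes are admissible seeds and
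$P_n(G,t_1+T)\le c/10$. The \emph{alarm system} works as follows.
\begin{itemize}
\item The planner announces $G$. It secretly draws $\Theta=t_0+\Xi$, where $\Xi$ is
exponential of rate $\kappa$.
\item Let $\zeta^*=0$ if the graph or the seed is not admissible, and
$\zeta^*=\min(t_1,\zeta_h)$ otherwise. From time $\zeta^*$ on there is full disclosure.
\item Before $\zeta^*$, the alarm of a susceptible node $v$ of depth at most $L$ is on
exactly when the line from $o$ to $v$ contains a threat to $v$ of length $1$ (if
$t<\Theta$), or of length at most $D$ (if $t\ge\Theta$). An alarm also gives the name of
the seed. Nothing else is sent.
\end{itemize}
Before $\zeta^*$ the threat along a line can only shorten, until it is destroyed for good.
So each alarm is on during at most one interval.

For an admissible seed, let $Q$ be the event that on every line from $o$ to depth $3h$ the
last $h$ delays add up to more than $t_1$. Given $(G,o)$, both admissible,
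\begin{equation}\label{Q}
\PP(Q^c\mid G,o)\le2^{-L},\qquad \zeta^*=t_1\ \text{ on }Q,
\end{equation}
and $Q$ is independent of $\Theta$ and of all the variables attached to $B_L(o)$.

\begin{proposition}\label{obey}
Let $n$ be large. In every equilibrium of the alarm system, before $\zeta^*$, each node uses
the rate $\nu$ when its alarm is on and the rate $0$ otherwise. An equilibrium exists.
\end{proposition}

\begin{proof}
Fix an admissible $G$, a node $v$ playing a best response, and $t<t_1$. We compute the
beliefs of $v$ under $\PP^v$, conditionally on $G$.

\medskip
\textit{Step 1: Before an alarm.} Suppose that $v$ knows only that $t<\zeta^*$, that it is
susceptible and that it has had no alarm. If some admissible seed lies in $B_L(v)$, then
$|B_L(v)|\le K^{3h}$. So, by \eqref{Q}, the observed event has probability at least
\[
\tfrac12-2^{-L}-K^{3h}/n-P_n(G,t_1)\ge\tfrac14 .
\]
Given this event, never vaccinating costs at most $e^{-\delta T}+4P_n(G,t_1+T)<c$. By Lemma
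\ref{br}, $\pi_v(t)=0$.

\medskip
\textit{Step 2: After an alarm.} If the alarm has ended and $t<\zeta^*$, then by
\eqref{goodsimple} the node is $h$-simple and its ball contains no threat. Hence
$q_v(t)\le c/2$ and $\pi_v(t)=0$.

\medskip
\textit{Step 3: During an alarm.} Now $v$ knows $o$, hence its own depth $\ell\le L$, and
it knows the time $s\le t$ at which its alarm began. If $\ell=1$ or $s<t_0$, it is
certainly exposed, so $W_v(t)\ge J_1>c$ by Lemma \ref{lower}. For fixed $o$ we argue by
induction on $\ell$. Let $\ell\ge2$ and $s\ge t_0$, and assume that the ancestors of $v$
obey the alarms that name $o$.

By Step 1 and this assumption, the line from $o$ to $v$ evolves autonomously until
$\zeta^*$. Call its last infected node the \emph{front}. The front advances at rate $r$.
The threat is destroyed at rate $\gamma$ plus $\nu$ times the number of ancestors of $v$
whose alarm is on. Before $\Theta$, and as long as $v$ is threatened but not exposed, this
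number is $1$.

Let $a(s,t)\,ds$ be the probability, given $(G,o)$, that the alarm of $v$ begins in $ds$,
is still on at time $t<\zeta^*$, and $v$ is then exposed. Let $b(s,t)\,ds$ be the same with
$v$ not exposed. Write
\[
g_i=\frac{(rs)^i}{i!},\qquad
\Lambda=\PP(\Theta>s)\,e^{-(r+\gamma+\nu)s}\,e^{-(r+\gamma)(t-s)} .
\]
To bound $a$ from below, we require that $Q$ occurs, that $\Theta>s$, that the front
reaches depth $\ell-1$ in $ds$, and that this node neither recovers nor infects $v$ by time
$t$. This gives
\begin{equation}\label{supply}
a(s,t)\ge\tfrac12\,r\,g_{\ell-2}\,\Lambda .
\end{equation}

To bound $b$ from above, we drop the condition $t<\zeta^*$ in the autonomous evolution. An
alarm can begin without exposure in two ways. The first is that $\Theta\in ds$ while the
threat is intact and the front is at a depth $i$ with $(\ell-D)^+\le i\le\ell-2$. For each
$i$ this has density
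\[
\kappa\,\PP(\Theta>s)\,g_i\,e^{-(r+\gamma+\nu)s}.
\]
The second, possible only if $\ell>D$, is that $\Theta=x<s$ and the front reaches depth
$\ell-D$ in $ds$. Throughout $(x,s)$ exactly $D$ ancestors of $v$ then have their alarm on.
The density is therefore
\[
r\,g_{\ell-D-1}\,e^{-(r+\gamma+\nu)s}\int_{t_0}^s\kappa\,\PP(\Theta>s)\,
e^{(\kappa-\nu(D-1))(s-x)}dx
\le\frac{2r}{\nu}\,\kappa\,\PP(\Theta>s)\,g_{\ell-D-1}\,e^{-(r+\gamma+\nu)s}.
\]
In both cases, for $v$ to stay threatened but not exposed until $t$, the front must advance
at most $D-2$ times, while the threat is destroyed at rate at least $\gamma+\nu$. With
$u=t-s$, this has probability at most
\[
\sum_{q=0}^{D-2}\frac{(ru)^q}{q!}\,e^{-(r+\gamma+\nu)u}
\le\Big(1+\frac r\nu\Big)^{D}e^{-(r+\gamma)u},
\]
because $(\nu u)^qe^{-\nu u}/q!\le1$. Altogether,
\begin{equation}\label{demand}
b(s,t)\le\kappa\Big(1+\frac{2r}{\nu}\Big)^{D+1}\Lambda
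\sum_{i=(\ell-D-1)^+}^{\ell-2}g_i .
\end{equation}
Since $\ell\le L$ and $s\ge\varepsilon L$, we have $g_{i-1}/g_i=i/(rs)\le1/(r\varepsilon)$
for $1\le i\le\ell$. So the last sum is at most $D(1+1/(r\varepsilon))^Dg_{\ell-2}$.

The game is unchanged if $r,\gamma,\nu,\delta$ are multiplied by a common factor, and we
take the alarm system to be defined in the unit of time for which $r=1$. Then
\eqref{supply} and \eqref{demand} give $b\le C_*\kappa\,a$, uniformly in $\ell$, $s$, $t$
and $L$. By Lemma \ref{lower} and the choice of $\kappa$,
\[
W_v(t)\ge J_1\,\frac{a(s,t)}{a(s,t)+b(s,t)}\ge\frac{J_1}{1+C_*\kappa}>c .
\]
Hence $\pi_v(t)=\nu$, and the induction is complete.

\medskip
\textit{Step 4: Existence.} Let all nodes other than $v$ obey until $\zeta^*$ and follow
the strategies of Lemma \ref{markov} afterwards. By Lemma \ref{br}, $v$ has a best
response. By Steps 1--3 it obeys until $\zeta^*$. Replacing its continuation after
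$\zeta^*$ by the strategy of Lemma \ref{markov} does not increase its cost. So this profile
is an equilibrium.
\end{proof}

\section{Phenomenological Conclusions and Epidemic Analysis}

By \eqref{cj}, $\log(1/c_k)\sim k\log k$ as $k\to\infty$. For fixed rates and large $\mu$,
Corollary \ref{cor} therefore says that full disclosure needs
\[
c<\exp\Big(-(1+o(1))\,\frac r\nu\,\mu\log\mu\Big).
\]
The threshold for private alarms does not depend on $\mu$. The factor $\log\mu$ comes from
free riding: an informed node at distance $\ell$ counts on the $\ell-1$ nodes in front of
it, any of which may block the threat.

As an example, take the $5$-regular graph with the values simulated in \cite{fjp}: $r=3$,
$\gamma=1$, $c_V=10$, $c_I=50$ and an individual vaccination rate of $1$. As
$\delta\downarrow0$ our formulas tend to $c=1/5$, $c_1=3/4$, $c_2=9/22$ and $c_3=9/52$. For
small $\delta$, full disclosure thus produces rings of radius $2$, and lowers the
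reproduction number only from $3$ to $2$. To contain the outbreak it would need radius $8$,
that is, $c<c_8\approx3.7\times10^{-4}$. The threshold for private alarms is about two
thousand times larger.

The alarms are believed because of the scenarios in which the epidemic is allowed to grow.
When all degrees are large, some such scenarios are unavoidable.

\begin{proposition}\label{price}
Put $A=\nu(\nu+\delta)/(c\delta^2)$ and $d_0=3(4+4A+\gamma/r)$. Suppose that all degrees
lie between $d_0$ and a constant $\Delta$. There is $\varepsilon_0>0$ such that, for all
large $n$, every equilibrium of every warning system satisfies
\[
\EE\big[Z_n\one_{\{Z_n>\varepsilon_0n\}}\big]\ge\tfrac12\,\EE Z_n .
\]
In particular $\PP(Z_n>\varepsilon_0n)\ge1/(2n)$.
\end{proposition}

\section{Conclusion}

In the discounted vaccination game on a configuration model with finite variance, we found
the cost below which an outbreak from a single seed can be contained, both under full
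disclosure and under the best warning system. The first threshold collapses as the
connectivity grows. The second is the cost at which one infectious contact justifies
vaccination.

Theorem \ref{main}(i) is a statement about what is possible. Our exponent $\theta$ is very
small, and we have not tried to optimize it. The construction needs a planner that observes
the epidemic and can commit, and individuals who do not observe each other or share their
alarms. We have not treated the boundary costs $c=c_j$, the undiscounted game, or graphs
with many short cycles. For $c>c_1$ we proved that the outbreak exceeds every fixed size
with the same limiting probability as without vaccination, but not that it then reaches a
positive fraction of the nodes under every warning system.

\section{Proofs}

\subsection{Estimates on the graph}

\begin{lemma}\label{graph}
Let $N_\ell$ be the number of paths of length $\ell$ that start at $o$.
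\begin{enumerate}
\item[(a)] There is $C$ with $\EE N_\ell\le C^\ell$ for all $n$ and $\ell$. For fixed $L$,
the variables $|B_L(o)|$ are uniformly integrable in $n$.
\item[(b)] For each $\ell$,
$\limsup_n\PP\big(B_\ell(o)\text{ is not a tree or }|B_\ell(o)|>K^\ell\big)
\le(1+m)2^{-\ell}$.
\item[(c)] For fixed $t$, $P_n(G,t)\to0$ in probability.
\item[(d)] Suppose that the degrees are at most $\Delta$, and let $0<\eta\le1$. There is
$\varepsilon_1>0$ such that, with probability $1-o(1)$, every set of $s\le\varepsilon_1n$
nodes spans at most $(1+\eta)s$ edges. For $\eta=1$ the probability is $1-O(n^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M=\sum_vd_v$ be the total degree and $\mu_n=\sum_vd_v(d_v-1)/M$. For
$1\le\ell\le M/2$, counting the choices of half-edges gives
\[
\EE N_\ell\le\frac{M^2(M\mu_n)^{\ell-1}}{n\,(M-1)(M-3)\cdots(M-2\ell+1)} .
\]
The geometric mean of the $\ell$ factors $M-2i+1$ is smallest for $\ell=M/2$, where it is
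at least $M/(2e)$. This gives the first bound. It also gives
$\limsup_n\EE N_\ell\le m\mu^{\ell-1}$, which is the mean of the limit in law of $N_\ell$.
So each $N_\ell$ is uniformly integrable, and $|B_L(o)|\le\sum_{\ell\le L}N_\ell$.

(b) The expected size of the ball of radius $\ell$ in $\TT$ is at most
$(1+m)(1+\mu)^\ell$. Apply Markov's inequality and local convergence.

(c) For every $L$,
\[
P_n(G,t)\le\max_v|B_L(v)|/n+\EE[N_L\mid G]\,(rt)^L/L! .
\]
By (a), the mean of the second term is small for large $L$, uniformly in $n$. If the first
term exceeds $\eta$, then $\EE[|B_{2L}(o)|\mid G]\ge\eta^2n$. By (a), this has probability
$O(1/n)$.

(d) Put $k=\lfloor(1+\eta)s\rfloor+1$. For small $\varepsilon_1$, the expected number of
sets of size $s$ that span at least $k$ edges is at most
\[
\binom ns\binom{\Delta s}{k}\Big(\frac{\Delta s}{M-2\Delta s}\Big)^k
\le C^s\Big(\frac sn\Big)^{k-s}.
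\]
Here $k-s\ge\max(1,\eta s)$, and $k-s=s+1$ if $\eta=1$. Now sum over
$s\le\varepsilon_1n$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\textit{Part (i).} We use the alarm system of Section \ref{alarms}, with time measured so
that $r=1$, and any of its equilibria. By Lemma \ref{graph}(b), the seed fails to be
admissible with probability at most $2(1+m)2^{-L}+o(1)$. By Markov's inequality and Lemma
\ref{graph}(c), the graph fails to be admissible with probability at most
$4(1+m)2^{-L}+o(1)$.

Condition on an admissible pair $(G,o)$. Apart from $Q^c$, we exclude three events:
\begin{itemize}
\item $\Theta>2t_0$. This has probability $e^{-\kappa\varepsilon L}$.
\item Some line from $o$ to depth $L/4$ has total delay at most $2t_0$. The probability is
at most $K^L(2rt_0)^{L/4}/(L/4)!\le K^L(8er\varepsilon)^{L/4}=2^{-L}$.
\item Some line from $o$ inside $B_L(o)$ has total delay at least $t_1$. The probability is
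at most $K^L2^Le^{-rt_1/2}=2^{-L}$.
\end{itemize}
Suppose that none of these four events occurs and that a node of depth $L$ is infected. The
first such node is infected along its line $o=w_0,\dots,w_L$. Let $\tau_1,\dots,\tau_L$ be
the delays on this line. Then $w_i$ is infected at time $s_i=\tau_1+\dots+\tau_i<\zeta^*$.
For $i\ge L/4+D$ we have $s_{i-D}>\Theta$, so the alarm of $w_i$ is on throughout
$(s_{i-D},s_i)$. By Proposition \ref{obey},
\begin{equation}\label{pass}
E_{w_i}\ge\nu(s_i-s_{i-D})\qquad\text{for }L/4+D\le i\le L .
\end{equation}
Each $\tau_q$ with $L/4+D\le q\le L-D+1$ appears in $D$ of these inequalities, and there
are at least $L/2$ such indices $q$. So for a given line, \eqref{pass} has probability at
most
\[
\Big(\frac{r}{r+\nu D}\Big)^{L/2}\le(2K)^{-L}.
\]
There are at most $K^L$ lines. If no node of depth $L$ is infected, then $Z_n\le K^L$. We
conclude that, uniformly over equilibria,
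\[
\PP(Z_n>K^L)\le(10+6m)\,2^{-L}+e^{-\kappa\varepsilon L}+o(1).
\]
Given $N$, take the largest multiple $L$ of $4$ with $K^L\le N$. This proves (i) with
$\theta=\min(\log2,\kappa\varepsilon)/\log K$. The finitely many $N$ for which $L<8D$ are
covered by increasing $C$.

\medskip
\textit{Part (ii).} The planner may pool ordinary situations with rare ones in which a node
faces several threats. We show that these are too rare to matter. Fix $t$ and put
$\eta=(c-c_1)/2$. By Lemma \ref{br}, $\pi_v(s)>0$ only if $\EE[q_v(s)\mid\G^v_s]\ge c$.
Therefore $\EE[\pi_v(s)(q_v(s)-c)]\ge0$. Since
$q_v-c\le-\eta+\one_{\{q_v>c_1+\eta\}}$, we obtain
\begin{equation}\label{doses}
\eta\sum_v\EE\,\pi_v(s)\le\nu\,\EE Y_s,
\end{equation}
where $Y_s$ is the number of susceptible nodes with $q_v(s)>c_1+\eta$.

Choose $T$ with $e^{-\delta T}\le c_1$, and give a threat of length $\ell$ the weight
$(rT)^\ell/\ell!$. Then $q_v(s)$ is at most $c_1$ plus the total weight of the threats to
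$v$. So each node counted by $Y_s$ has total weight more than $\eta$. A threat, preceded by
the chain of infections that led to its first node, is a path from $o$. The first $i$
delays on a given path add up to at most $t$ with probability at most $(rt)^i/i!$. By the
binomial formula, for $s\le t$ the nodes of depth greater than $L$ contribute to $\EE Y_s$
at most
\[
\frac1\eta\sum_{\ell>L}\EE N_\ell\,\frac{(r(t+T))^\ell}{\ell!}.
\]
By Lemma \ref{graph}(a) this tends to $0$ as $L\to\infty$, uniformly in $n$.

For large $h\ge L$, by \eqref{goodsimple} and Lemma \ref{upper}(a), the other nodes
contribute at most
\[
\EE\big[\,|B_L(o)|\,;\ o\text{ is not $h$-good, or }\zeta_h\le t\,\big].
\]
The event here has probability at most $(1+m)2^{-3h}+(Krt)^{3h}/(3h)!+o(1)$. By uniform
integrability, the contribution vanishes when $n\to\infty$ and then $h\to\infty$. Hence
$\sup_{s\le t}\EE Y_s\to0$. By \eqref{doses},
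\begin{equation}\label{novacc}
\PP(\text{some node is vaccinated by time }t)\to0\qquad\text{for every }t .
\end{equation}

So with high probability the process agrees up to time $t$ with the epidemic without
vaccination. If the latter is still alive at time $t$ and has infected at most $N$ nodes,
then its first $N$ infectious periods add up to at least $t$. This is unlikely for large
$t$, uniformly in $n$. Thus $\PP(Z_n=N)$ has the same limit as without vaccination. By
local convergence this limit is $\PP(Z^{(0)}=N)$. \qed

\subsection{Proof of Theorem \ref{full}}

\textit{Step 1: The ring epidemic.} For an infected node $u$ of $\TT$, let $k_u$ be its
number of children. Let $\tau_1(u),\tau_2(u),\dots$ be the delays on its line, read
backwards from $u$ and completed by zeros. A child $w$ joined to $u$ by an edge of delay
$\tau$ is infected if and only if
\begin{equation}\label{rule}
\tau<\rho_u\quad\text{and}\quad E_w>\nu\big(\tau+\tau_1(u)+\dots+\tau_{j-1}(u)\big).
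\end{equation}
The second condition is absent if $j=0$.

On a line of length $g\ge j$, each of the first $g-j$ delays appears in $j$ of the
conditions on the variables $E_w$. So the whole line is infected with probability at most
$(r/(r+\gamma+\nu j))^{g-j}$. Hence the number of children of the infected nodes of
generation $g$ has mean at most $m\mu^jR_j^{g-j}$. If $R_j\le1$, Fatou's lemma shows that
its lower limit is almost surely finite. Whenever this number is at most $k$, the epidemic
stops at that generation with conditional probability at least $(\gamma/(r+\gamma))^k$. So
$Z^{(j)}<\infty$ almost surely.

Now let $R_j>1$, and define
\[
\varphi(u)=k_u\exp\Big(-\nu\sum_{i=1}^{j-1}(j-i)\,\tau_i(u)\Big).
\]
Write $\sum_w$ for the sum over the infected children of $u$, and put $j'=\max(j,1)$.
Integrating \eqref{rule}, given $k_u$ and the line of $u$, we find
\begin{equation}\label{eigen}
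\EE\sum_w\varphi(w)=R_j\,\varphi(u),\qquad
\EE\sum_w1\le k_u\,e^{-\nu\sum_{i<j}\tau_i(u)}\le k_u\,\varphi(u)^{1/j'} .
\end{equation}
Suppose that all nodes have at most $\Delta$ children, and that the first mean in
\eqref{eigen} is only known to be at least $R'\varphi(u)$, where $R'=(1+R_j)/2$. Put
\[
\beta=\min\Big\{\frac12,\ \frac{R'-1}{\Delta(2\Delta)^{j'}}\Big\},\qquad
\xi(u)=\sum_w\big(\varphi(w)-\beta\big)-\big(\varphi(u)-\beta\big).
\]
Then $\EE\,\xi(u)\ge(R'-1)\varphi(u)+\beta-\beta\Delta\min\{1,\varphi(u)^{1/j'}\}$.
Treating separately the cases $\varphi(u)\le(2\Delta)^{-j'}$ and
$\varphi(u)>(2\Delta)^{-j'}$, we obtain
\begin{equation}\label{drift}
\EE\,\xi(u)\ge\beta/2,\qquad|\xi(u)|\le2\Delta^2 .
\end{equation}

In $\TT$, keep only the first $\Delta$ children of each node. For large $\Delta$ the
preceding assumptions hold. Explore the infected nodes $u_1,u_2,\dots$ in breadth-first
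order. By \eqref{drift}, $\exp(-\lambda\sum_{i\le N}\xi(u_i))$ is a supermartingale for
small $\lambda>0$. If the exploration ends, the sum telescopes to $\beta-k_o$. So given
$k_o\ge1$, it ends with probability at most $e^{-\lambda/2}$. Thus
$\PP(Z^{(j)}=\infty)>0$.

\medskip
\textit{Step 2: Silence.} Fix $t$, and choose $T$ with $e^{-\delta T}\le c/2$. Let
$x_n=\EE P_n(G,t+T)$, which tends to $0$ by Lemma \ref{graph}(c). For a node that is
susceptible at a time $s\le t$, never vaccinating costs at most $c/2+x_n/(1-x_n)$. For
large $n$ this is less than $c$, so nobody vaccinates before $t$. Thus \eqref{novacc}
holds, and (i) follows as before.

\medskip
\textit{Step 3: Full disclosure.} Equilibria exist by Lemma \ref{markov}. Fix $N$ and a
large $h>\max(N,j)$. Suppose that the seed is $h$-good. By \eqref{goodsimple} and Lemma
\ref{upper}(b), the nodes of $B_h(o)$ follow the ring rule for as long as at most $N$ nodes
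have been infected. So $Z_n=N$ if and only if the ring epidemic on the tree $B_h(o)$ has
size $N$. Letting $n\to\infty$ and then $h\to\infty$ proves (ii), by Lemma \ref{graph}(b).

\medskip
\textit{Step 4: A small outbreak follows the ring rule at most of its nodes.} We turn to
(iii), with degrees at most $\Delta$, where $\Delta\ge2$. By (ii), it suffices to find
$\varepsilon_0>0$ such that
\begin{equation}\label{gap}
\lim_{N_0\to\infty}\limsup_{n\to\infty}\PP(N_0\le Z_n\le\varepsilon_0n)=0 .
\end{equation}
Fix $h>j$ as in Lemma \ref{upper}(b), and a small $\eta>0$ to be chosen in Step 5. Suppose
that $Z_n=N$ with $N_0\le N\le\varepsilon_0n$. Let $\mathcal T$ be the tree of infections.
Let $H$ be the subgraph induced by the nodes within distance $2h+1$ of $\mathcal T$, so
that $|H|\le\Delta^{2h+2}N$. Extend $\mathcal T$ to a spanning tree $\mathcal T'$ of $H$,
rooted at $o$.

Call $u\in\mathcal T$ \emph{irregular} if it is within distance $2h+1$ of an endpoint of an
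edge of $H$ that is not in $\mathcal T'$. On the event of Lemma \ref{graph}(d) with
parameter $\eta'$, and for small $\varepsilon_0$, there are at most $\eta'|H|+1$ such
edges. So there are at most $2\Delta^{2h+2}(\eta'|H|+1)\le\eta N$ irregular nodes, if
$\eta'$ is small and $N_0$ is large.

Let $u\in\mathcal T$ be any other node, and let $w$ be a neighbor of $u$ that is not its
parent. All edges of $H$ at $u$ or at $w$ belong to $\mathcal T'$. So $w$ is a child of $u$
in $\mathcal T'$, and it is not infected by any other node. The ball $B_{2h}(w)$ is a
subtree of $\mathcal T'$. At each time the nodes infected so far form a subtree of
$\mathcal T'$ containing $o$, so $w$ is $h$-simple while it is susceptible. By Lemma
\ref{upper}(b), $w$ is infected exactly when \eqref{rule} holds, with the delays read along
$\mathcal T$.

\medskip
\textit{Step 5: A union bound over the exceptions.} The strategies depend on the whole
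graph, so we cannot reveal the graph as the epidemic advances. Instead we count the
possible exceptions, in the spirit of the anchored expansion estimates of \cite{cp}. A
\emph{script} of length $N$ consists of at most $\eta N$ marked indices in
$\{1,\dots,N\}$, together with a subset of $\{1,\dots,\Delta\}$ for each marked index.

A script defines an exploration that does not involve the strategies. We number the
half-edges of each node, attach the delay of a directed edge to its initial half-edge, and
start with a queue containing $o$. At step $i$ we remove the first node $u_i$ from the
queue and pair its free half-edges. We reveal $\rho_{u_i}$, the delays out of $u_i$, and
$E_w$ for each newly discovered node $w$. If $i$ is marked, we append as children of $u_i$
the nodes at the ends of the half-edges listed in the script. If $i$ is not marked, we
append the newly discovered nodes that satisfy \eqref{rule}. We abort if a node enters the
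queue twice. We also abort if, at the start of an unmarked step, $u_i$ has a paired
half-edge other than the one leading to its parent.

In the situation of Step 4, list $\mathcal T$ in breadth-first order, mark the irregular
nodes and record the half-edges leading to their children. For this script the exploration
reproduces $\mathcal T$. It is not aborted, and its queue becomes empty exactly at step
$N$.

Now fix a script. Let $k_u$ be the degree of $u$ minus one, or the degree itself for the
seed. At most $1+\Delta\varepsilon_0n$ nodes are ever discovered. So each pairing leads to
a new node of degree $k$ with conditional probability at least
$kp_k/m-O(\varepsilon_0)-o(1)$. For small $\varepsilon_0$ and large $n$, the mean in
\eqref{drift} is therefore at least $\beta/2$ at each unmarked step, given the past. The
bound $|\xi|\le2\Delta^2$ holds at all steps. Put $\xi=\beta/2$ after the exploration has
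stopped. For small $\eta$, the conditional means of the first $N$ terms add up to at least
$\beta N/4$. If the queue becomes empty at step $N\ge2$, the terms themselves add up to
$\beta-k_o<0$. By Azuma's inequality, this has probability at most $e^{-2aN}$, where
$a=\beta^2/(1024\Delta^4)$.

The constant $a$ does not depend on $\eta$. So we may choose $\eta$ such that the number of
scripts satisfies $\sum_{i\le\eta N}\binom Ni2^{\Delta i}\le e^{aN}$. We obtain
\[
\PP(N_0\le Z_n\le\varepsilon_0n)\le\sum_{N\ge N_0}e^{-aN}+o(1),
\]
which proves \eqref{gap}. \qed

\subsection{Proof of Proposition \ref{price}}

The discounted probability that a susceptible node is later vaccinated is at most
$\nu/(\nu+\delta)$. When $\pi_v(t)>0$ we have $W_v(t)\ge c$, and therefore
\[
\EE\big[e^{-\delta(\sigma_v-t)}\one_{\{\sigma_v>t,\ v\text{ is infected}\}}\ \big|\ \G^v_t\big]
\ge\frac{c\,\delta}{\nu+\delta}.
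\]
Multiply by $\pi_v(t)\le\nu$, take expectations and integrate over $t$. This gives
$\PP(v\text{ is vaccinated})\le A\,\PP(v\text{ is infected})$. So the number $V_n$ of
vaccinated nodes satisfies $\EE V_n\le A\,\EE Z_n$.

Let $F$ be the number of edges from a node that is ever infected to a node that stays
susceptible forever. Let $X_t$ be the number of edges between infectious and susceptible
nodes at time $t$. Infections occur at rate $rX_t$, and recoveries remove such edges at
mean rate $\gamma X_t$. Each edge counted by $F$ is removed by a recovery, so
\[
\EE F\le\gamma\,\EE\int_0^\infty X_t\,dt\le\frac\gamma r\,\EE Z_n .
\]
The infected nodes and their vaccinated neighbors form a set of at most $(1+\Delta)Z_n$
nodes. Take $\varepsilon_1$ from Lemma \ref{graph}(d) with $\eta=1$, and put
$\varepsilon_0=\varepsilon_1/(1+\Delta)$. If the event of that lemma holds and
$Z_n\le\varepsilon_0n$, this set spans at most $2(Z_n+V_n)$ edges. Adding up the degrees of
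the infected nodes then gives $d_0Z_n\le4(Z_n+V_n)+F$. Hence
\[
\EE\big[Z_n\one_{\{Z_n\le\varepsilon_0n\}}\big]
\le\frac{4+4A+\gamma/r}{d_0}\,\EE Z_n+O(n^{-1})=\tfrac13\,\EE Z_n+O(n^{-1}).
\]
Since $1\le Z_n\le n$, both assertions follow. \qed

\end{document}
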